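# A NEARLY SHARP THRESHOLD ON THE STEP FRACTION FOR LARGE-UPDATE INTERIOR-POINT METHODS BASED ON A FINITE HYPERBOLIC KERNEL FUNCTION

Claude

*Autonomous unpublished manuscript*

Guerdouh, Chikouche and Kheirfam introduced a finite hyperbolic kernel function for monotone linear complementarity problems. They analyzed the barrier update $\theta=1/(22n)$ and reported good numerical results for constant $\theta$. We study the method with constant $\theta$ that starts on the feasible central path, uses their kernel direction in every step, and moves a fraction $\gamma$ of the step to the boundary (or of the full step, if that is shorter). It needs $\mathcal O(\gamma^{-1}\sqrt n)$ iterations per update when $\gamma\le c_1/\sqrt n$. For every $\gamma$, it can need $\frac14\exp\big(c_2\gamma^2n/\log^6(2/\gamma)\big)$ iterations to halve the duality gap. Here $c_1,c_2>0$ depend only on $\theta$. Polynomiality is therefore lost at $\gamma=n^{-1/2}$, up to logarithmic factors. The lower bound holds on Murty's matrix, which those authors use as a test problem, and for every rule that takes longer steps. For steeper hyperbolic or exponential kernels with slope $B\le\sqrt n/\log^2n$ at the boundary, the threshold moves to $B/\sqrt n$.

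*Keywords:* linear complementarity problems, interior-point method, kernel function, finite barrier, step length, lower bound

*Classification:* 90C51, 90C33

## 1. INTRODUCTION

Kernel functions (KFs) are a standard source of search directions in interior-point methods (IPMs) for linear optimization (LO) and linear complementarity problems (LCPs) [3]. Most KFs are infinite at the boundary of the orthant. Guerdouh, Chikouche and Kheirfam [6] proposed the finite KF

$$\psi(t)=\frac{t^2-1}{2}-\int_1^t\frac{\cosh 1}{\cosh z}\,\mathrm dz. \tag{1}$$

They use it in the feasibility step of an infeasible IPM for monotone LCPs and keep the logarithmic barrier for centering. With $\theta=1/(22n)$ they obtain $\mathcal O(n)$ iterations per digit of accuracy. Their experiments, including those on Murty's triangular matrix [14], are much faster with constant $\theta$, which their theory does not cover.

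This raises the question of whether (1) can support constant updates on its own. Full steps may then leave the orthant (Remark 4.8), so they have to be damped. The usual device is to move a fraction $\gamma$ of the way to the boundary. We determine how large $\gamma$ may be, up to logarithmic factors.

Fix $\theta\in(0,1)$ and start on the feasible central path. For the KF (1) we prove the following.

- With $\gamma=c_1/\sqrt n$, the method needs $\mathcal O(n)$ iterations per digit, without any logarithmic centering step (Theorem 3.4).
- With $\gamma\ge n^{-1/2}\log^4n$, halving the duality gap can take superpolynomially many iterations. With constant $\gamma$, it can take $2^{\Omega(n)}$ (Theorem 4.7).

Both theorems are proved for a class of finite KFs that may depend on $n$, and they locate the threshold in terms of the slope at the boundary (Corollary 4.9). The lower bound holds for Murty's matrix with data of polynomial bit size, and also for self-dual LO problems. For (1), it persists under the hypothesis on the starting point made in [6] (Proposition 4.10). It does not conflict with the bound in [6], which concerns small updates.

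The closest positive results known to us are the step rules of Kojima, Megiddo and Mizuno [11] for the classical direction, which use only distances to the boundary, and the short-step affine scaling methods of [7, 13]. On the negative side, Gu and Roos [5] refuted a conjecture that would have improved the order of full-Newton step infeasible IPMs. The lower bounds of [4, 15] are polynomial in the dimension. The exponential bound of [1] needs data with exponentially many digits. Megiddo and Shub [12] showed that affine scaling trajectories started near the boundary can approach every vertex of a Klee–Minty cube [10]. Our examples also rest on the folding mechanism of [10, 14], but they start at a perfectly centered point, and the steps themselves carry the iterates to the boundary.

Products, quotients and scalar functions of vectors are taken componentwise. The all-one vector is $e$, the Euclidean norm is $\|\cdot\|$, and $z_+=\max\{z,0\}$. Constants in $\mathcal O$ and $\Theta$ depend only on $\theta$.

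Section 2 describes the KFs and the algorithm. Section 3 treats short steps, Section 4 constructs the hard problems, and Section 5 contains closing remarks.

## 2. PRELIMINARIES

We consider the monotone LCP

$$(P)\qquad s=Mx+q,\quad xs=0,\quad x,s\ge0,$$

where $M\in\mathbb R^{n\times n}$ satisfies $z^TMz\ge0$ for all $z$. A pair $(x,s)>0$ with $s=Mx+q$ is *strictly feasible*. It is the *$\mu$-center* if also $xs=\mu e$.

### 2.1. Finite kernel functions

For $B,\sigma\ge1$, let $\mathcal K(B,\sigma)$ be the class of functions

$$\psi(t)=\frac{t^2-1}2-\int_1^t\varphi(z)\,\mathrm dz,$$

where $\varphi$ is positive and continuously differentiable on $[0,\infty)$, and

$$\varphi(0)=B,\qquad\varphi(1)=1,\qquad0\le-\varphi'\le\sigma\varphi. \tag{2}$$

Thus $B=-\psi'(0)$ and $\log B\le\sigma$. Since $\psi''\ge1$, we have $\psi(t)\ge(t-1)^2/2$. The class contains the following KFs.

- The hyperbolic family $\varphi(t)=\cosh\sigma/\cosh(\sigma t)$ has $B=\cosh\sigma$. The KF (1) is the case $\sigma=1$.
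- The KF $(t-1)^2/2$ used in [9] has $\varphi\equiv1$ and $B=\sigma=1$.
- The exponential family $\varphi(t)=\exp(\sigma(1-t))$ of Bai, El Ghami and Roos [2] has $B=\exp\sigma$.

In [2], $\sigma$ is so large that the relevant level sets of $\Psi(v)=\sum_i\psi(v_i)$ stay away from the boundary. This fails for the slopes of interest here, because $\psi(0)\le B$ is much smaller than $n$.

### 2.2. The algorithm

Given a strictly feasible pair and $\mu>0$, put

$$v=\sqrt{xs/\mu},\qquad p=-\nabla\Psi(v)=\varphi(v)-v.$$

The search direction is the unique solution of

$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=\mu vp. \tag{3}$$

This is the feasibility direction of [6] when the residual is zero. Let $\alpha_{\max}\in(0,\infty]$ be the supremum of the step lengths that keep $(x,s)$ positive. We write $\lambda=(1-\theta)^{-1/2}$.

**Algorithm 1**

> **Input:** a KF $\psi$; parameters $\theta,\gamma\in(0,1)$; the $\mu^0$-center $(x^0,s^0)$; an accuracy $0<\epsilon<n\mu^0$.
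>
> Set $(x,s):=(x^0,s^0)$ and $\mu:=\mu^0$.
>
> **While** $x^Ts>\epsilon$ (outer iteration):
> 1. Set $\mu:=(1-\theta)\mu$.
> 2. **While** $\Psi(v)>2n$ (inner iteration): solve (3), set $\alpha:=\gamma\min\{1,\alpha_{\max}\}$, and update $(x,s):=(x,s)+\alpha(\Delta x,\Delta s)$.

The lower bound allows much more freedom than Algorithm 1.

**Definition 2.1.** A *$\gamma$-run* from the $\mu^0$-center is a sequence of strictly feasible pairs starting at that center, in which each step follows (3) for some $\mu\in(0,(1-\theta)\mu^0]$ and has length $\alpha\ge\gamma\min\{1,\alpha_{\max}\}$. The values of $\mu$ and $\alpha$ are otherwise arbitrary and may change at every step.

## 3. ANALYSIS OF THE ALGORITHM WITH SHORT STEPS

In this section $\psi\in\mathcal K(B,\sigma)$ and

$$\gamma\le c_1\min\Big\{\frac B{\sqrt n},\frac1{\sigma^2}\Big\},\qquad c_1=\frac1{20000\lambda}. \tag{4}$$

Put $Z=5\lambda\sqrt n$ and $Y=(150\sigma\gamma Z)^2$. Then (4) gives

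$$\gamma Z\le B/2,\qquad\sigma\gamma\le1/100,\qquad60\sigma^2Y\le n/10. \tag{5}$$

### 3.1. Technical lemmas

Let $d_x=v\Delta x/x$, $d_s=v\Delta s/s$ and $d=\max\{|d_x|,|d_s|\}$. From $d_x+d_s=p$ and $d_x^Td_s\ge0$ we get $\|d\|\le\|p\|$. Let $v^+$ be the value of $v$ after an inner iteration.

**Lemma 3.1.** One has $\alpha\ge\gamma\min\{1,v_{\min}/\|p\|\}$ and

$$(1-\gamma)v\le v^+\le v+\tfrac\alpha2p,\qquad(v^+)^2-v^2\ge\alpha v(p-\gamma d).$$

*Proof.* The first claim follows from $\alpha_{\max}\ge v_{\min}/\|d\|$. Next, $(v^+)^2=(v+\alpha d_x)(v+\alpha d_s)$, and $\alpha d_x,\alpha d_s\ge-\gamma v$. This gives the lower bound on $v^+$, and the arithmetic-geometric mean inequality gives the upper bound. It also gives $\alpha^2d_xd_s\ge-\alpha\gamma vd$, which proves the last claim. □

In place of a level set of $\Psi$, we use three invariants:

$$v_{\min}\ge\frac1{5\sigma}, \tag{6}$$

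$$\Phi_t(v):=\sum_i(t-v_i)_+\le\frac Y{\varphi(t)^2}\quad\text{for all $t>0$ with }\varphi(t)\ge1.1, \tag{7}$$

$$\|v\|\le3\lambda\sqrt n. \tag{8}$$

**Lemma 3.2.** If (7) holds, then $\|\varphi(v)\|\le1.2\sqrt n$.

*Proof.* Let $\nu(L)$ be the number of indices with $\varphi(v_i)>L$. For $1.15\le L<B$, choose $t$ with $\varphi(t)=L/1.04$. By (2), each index counted by $\nu(L)$ satisfies $t-v_i\ge\sigma^{-1}\log1.04\ge1/(26\sigma)$. Hence (7) gives $\nu(L)\le30\sigma Y/L^2$. Using $\log B\le\sigma$ and (5), we obtain

$$\|\varphi(v)\|^2=\int_0^B2L\,\nu(L)\,\mathrm dL\le1.15^2n+60\sigma Y\log B\le1.44n.\qquad\square$$

**Lemma 3.3.** The inequalities (6)–(8) hold throughout Algorithm 1. Every inner iteration satisfies $\|p\|\le Z$, $\|v\|>1.6\sqrt n$ and $\|v^+\|\le(1-\alpha/8)\|v\|$.

*Proof.* The invariants hold at $v=e$. A $\mu$-update multiplies $v$ by $\lambda>1$, which preserves (6) and (7). Just before the update $\|v-e\|^2\le2\Psi(v)\le4n$, so (8) holds after it.

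Now consider an inner iteration at which (6)–(8) hold. Lemma 3.2 gives $\|d\|\le\|p\|\le\|v\|+\|\varphi(v)\|\le Z$.

*Invariant (6).* If $v_i\le1/(4\sigma)$, then $p_i\ge B\exp(-1/4)-1/4\ge B/2\ge\gamma d_i$, so $v_i^+\ge v_i$. Otherwise $v_i^+\ge(1-\gamma)/(4\sigma)\ge1/(5\sigma)$.

*Invariant (7).* Let $\varphi(t)\ge1.1$, so that $t<1$, and let $A=\{i:v_i^+<t\}$. For $i\in A$ we have $v_i\le t+2\gamma$, and hence $\varphi(v_i)\ge0.98\varphi(t)>1$. It follows that $v_i<1$ and $p_i\ge\varphi(t)/15$. The ratio $v_i/(v_i+v_i^+)$ lies in $[1/(10\sigma),1]$, so Lemma 3.1 yields

$$\sum_{i\in A}(v_i^+-v_i)\ge\alpha\sum_{i\in A}\Big(\frac{p_i}{10\sigma}-\gamma d_i\Big)\ge\alpha\Big(\frac{|A|\varphi(t)}{150\sigma}-\gamma Z\sqrt{|A|}\Big).$$

If the right-hand side is nonnegative, then $\Phi_t(v^+)\le\sum_{i\in A}(t-v_i)\le\Phi_t(v)$. If it is negative, then $\Phi_t(v^+)\le|A|<Y/\varphi(t)^2$.

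*Invariant (8).* Since $\psi(t)\le(t^2-1)/2+\varphi(t)$, we have $2n<\Psi(v)\le(\|v\|^2-n)/2+1.2n$. Thus $\|v\|>1.6\sqrt n$ and $\|\varphi(v)\|\le\frac34\|v\|$. Lemma 3.1 now gives

$$\|v^+\|\le(1-\tfrac\alpha2)\|v\|+\tfrac\alpha2\|\varphi(v)\|\le(1-\tfrac\alpha8)\|v\|.\qquad\square$$

### 3.2. Iteration bound

**Theorem 3.4.** Let $\psi\in\mathcal K(B,\sigma)$ and let $\gamma$ satisfy (4). On every monotone LCP, Algorithm 1 started at a $\mu^0$-center stops after

$$\mathcal O\Big(\frac{\sigma\sqrt n}{\gamma}\log\frac{9n\mu^0}\epsilon\Big)$$

inner iterations.

*Proof.* By Lemmas 3.1 and 3.3, every step has $\alpha\ge\gamma/(25\sigma\lambda\sqrt n)$. Hence an outer iteration contains at most $1+200\sigma\lambda\gamma^{-1}\sqrt n\log(2\lambda)$ inner iterations. At its end, $x^Ts=\mu\|v\|^2\le9n\mu$. There are therefore at most $\lceil\theta^{-1}\log(9n\mu^0/\epsilon)\rceil$ outer iterations. □

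## 4. WORST-CASE PROBLEMS FOR LONGER STEPS

Now $\gamma\in(0,1)$ is arbitrary. We take $\mu^0=\lambda^2$, so that every step of a $\gamma$-run uses some $\mu\le1$. Put

$$u=s+x,\qquad w=s-x,\qquad y=\sqrt{xs},\qquad h=\sqrt\mu\,\varphi(y/\sqrt\mu)-y.$$

Then $u=\sqrt{w^2+4y^2}$ is the smoothed absolute value of $w$ familiar from continuation methods [8]. The second equation of (3) reads $s\Delta x+x\Delta s=yh$. Until Section 4.5, the only facts needed about the KF are

$$-y_k\le h_k\le B-y_k,\qquad\text{and}\qquad h_k\le1-y_k\ \text{ if }y_k\ge1. \tag{9}$$

### 4.1. A technical lemma

**Lemma 4.1.** Fix a step and a coordinate, and omit the index. Let $y(a)$ be the value of $y$ after the partial step of length $a\in[0,\alpha]$.

(i) $u\Delta u=w\Delta w+2yh$, and $(\Delta u)^2\le(\Delta w)^2+h^2$.

(ii) Both $\Delta x/x$ and $\Delta s/s$ are at least $-1-|\Delta w|/u$.

(iii) $y'(a)\le h/2\le B/2$.

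(iv) $y(a)\le(1-T^2/2)\,y+2a|h|$, where $T=\min\{1,a|\Delta w|/u\}$.

*Proof.* The identity in (i) restates $s\Delta x+x\Delta s=yh$, and the inequality follows by Cauchy–Schwarz. Part (ii) follows from (9) and

$$\frac{\Delta x}x=\frac hy\cdot\frac su-\frac{\Delta w}u,\qquad\frac{\Delta s}s=\frac hy\cdot\frac xu+\frac{\Delta w}u.$$

The function $y(a)$ is concave with $y'(0)=h/2$, which gives (iii).

For (iv), write $a\Delta x/x=\zeta-\beta$ and $a\Delta s/s=\zeta+\beta$, where $\zeta=ah/(2y)$. Then $a\Delta w=w\zeta+u\beta$, so $|\beta|\ge T-|\zeta|$ and $\beta^2\ge T^2-2|\zeta|$. Hence

$$\frac{y(a)^2}{y^2}=(1+\zeta)^2-\beta^2\le1-T^2+4|\zeta|+\zeta^2\le\Big(1-\frac{T^2}2+4|\zeta|\Big)^2.\qquad\square$$

### 4.2. The problems

We split $n=N+m$ and number the coordinates $-N,\dots,m-1$. The negative indices form the *driver*, and the others form the *chain*.

The driver moves $w_0$ at a speed of order $\sqrt n$. Each chain coordinate folds the motion it receives, as the map $w\mapsto|w|-\text{const}$ does, provided that its $y_k$ is small enough. Initially this holds only for the first few folds. The steps then lower the remaining $y_k$ by Lemma 4.1(iv), faster than the finite barrier can restore them.

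Define

$$\delta=\min\Big\{\frac\lambda{10},\frac{\lambda-1}2\Big\},\qquad t^*=\frac\delta{9\lambda^2B},\qquad G=2\lambda B,$$

$$D=\frac{\lambda-1}{6\lambda}\sqrt N,\qquad\bar D=4\lambda\sqrt N,\qquad\chi=\Big(\frac D{32\bar D}\Big)^2.$$

The number $\chi<1$ depends only on $\theta$. Let $r\ge4$ be the least integer with

$$\chi\gamma2^r\ge12r^2. \tag{10}$$

Minimality gives $2^r=\mathcal O(r^2/\gamma)$ and $r=\mathcal O(\log(2/\gamma))$. For a small constant $c_0>0$, set

$$m=\Big\lfloor\frac{c_0\gamma^2n}{B^2r^6}\Big\rfloor,\qquad N=n-m.$$

Until Theorem 4.7 we assume $m\ge1$, so that $\sqrt n/B\ge c_0^{-1/2}$. For $k\ge0$ put

$$\rho=\frac{r-1}{2r},\qquad H_k=\Big\lfloor\frac{Dt^*}{160}\Big\rfloor\rho^k,\qquad W_k=\frac{H_k}{8r},\qquad\eta=\frac{2\lambda}{W_r}.$$

Note that $H_k-2H_{k+1}=8W_k$.

For small $c_0$ we have $H_0=\Theta(\sqrt n/B)$. Since $\rho^r\ge2^{-r}/4$, it follows that $\eta=\mathcal O(r^3B/(\gamma\sqrt n))$. Hence $m\eta^2=\mathcal O(c_0)$ and $mG^2=\mathcal O(c_0n)$. We fix $c_0$, depending only on $\theta$, so that

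$$m\le n/4,\qquad m\eta^2\le D/(8\bar D),\qquad G\sqrt m\le D/8. \tag{11}$$

Then $\eta\le1/2$, and $\omega:=2\eta^2\bar D+2\eta G$ satisfies $m\omega\le D/2$.

For $\kappa\in\{0,1\}$, the linear constraints of the problem are

$$w_{-N}=b_{-N}-\kappa u_{m-1},\qquad w_k=u_{k-1}+b_k\quad(-N<k<m), \tag{12}$$

with $b_k=0$ for $-N<k<0$ and $b_k=H_k-H_{k-1}$ for $k\ge1$.

The starting point has $y=\lambda e$, and its $w_{-N}$ is an integer in $[0.6\sqrt N,0.9\sqrt N]$. Its other coordinates follow from (12) and $u_k=\sqrt{w_k^2+4\lambda^2}$. We choose the integer $b_0$ so that initially $2H_0\le w_0\le3H_0$, and we define $b_{-N}$ by the first equation of (12). This point is the $\mu^0$-center.

Let $M_0$ be Murty's matrix, with $1$ on the diagonal, $2$ below it and $0$ above it. Reversing the order of the coordinates gives the matrix of [6, Section 4.2]. With $\hat b_k=\sum_{i\le k}b_i$, system (12) is equivalent to

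$$s=M_0x+\hat b-\kappa u_{m-1}e.$$

For $\kappa=1$, the last row gives $u_{m-1}=e^Tx+\hat b_{m-1}/2$. Thus (12) is an LCP with matrix $M_\kappa=M_0-\kappa ee^T$. It is monotone because $M_\kappa+M_\kappa^T=2(1-\kappa)ee^T$.

### 4.3. Analysis of a run

Join the iterates of a $\gamma$-run by segments, and let the *time* $t$ be the accumulated step length. Inside a step, the derivative of $w_k$ with respect to $t$ is $\Delta w_k$.

**Lemma 4.2.** At all times $t\le t^*$ one has $y\le2\lambda e$ and

$$\lambda-\delta\le y_k\le\lambda,\qquad u_k\ge\sqrt N/2\qquad(k<0). \tag{13}$$

Every step that starts before $t^*$ satisfies $\Delta w_0\le-D$, and $|h_k|\le G$, $|\Delta w_k|\le\bar D$ for all $k$.

*Proof.* Lemma 4.1(iii) and (9) give $y\le2\lambda e$ and $|h_k|\le G$. We prove the rest by induction on the steps, together with $\sqrt N/2\le w_{-N}\le\sqrt N$. This last condition implies the bound on $u_k$ in (13).

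At the start of a step, the driver has $y_k>1$ and $(\lambda-1)/2\le-h_k\le\lambda$. By (12),

$$u_{-1}^2=w_{-N}^2+4\sum_{k<0}y_k^2\in[4N,9\lambda^2N].$$

Summing the identity in Lemma 4.1(i) over the driver gives

$$\Delta w_0=\frac{w_{-N}}{u_{-1}}\Delta w_{-N}-S,\qquad S:=-\frac2{u_{-1}}\sum_{k<0}y_kh_k\in[2D,\lambda\sqrt N].$$

The inequality in Lemma 4.1(i), applied along the chain, gives

$$|\Delta w_{-N}|\le|\Delta u_{m-1}|\le|\Delta w_0|+G\sqrt m\le|\Delta w_0|+S/2.$$

Therefore $|\Delta w_0+S|\le|\Delta w_0|/2+S/4$, which forces $-5S/2\le\Delta w_0\le-S/2\le-D$. The same inequality, applied along the chain and then the driver, gives $|\Delta w_k|\le3S+\lambda\sqrt N\le\bar D$ for all $k$.

By Lemma 4.1(ii), $\Delta x_k/x_k$ and $\Delta s_k/s_k$ are at least $-9\lambda$ on the driver, in this step and all earlier ones. Hence $y_k(t)\ge\lambda(1-9\lambda t)\ge\lambda-\delta$ for $t\le t^*$ in this step. These $y_k$ decrease, because $h_k<0$. Finally, $w_{-N}$ has moved by at most $\bar Dt^*<0.1\sqrt N$ since time $0$. □

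In Lemmas 4.3–4.6 we assume that the run reaches time $t^*$. The first of them shows that a chain coordinate loses little speed away from its fold.

**Lemma 4.3.** Let $k\ge0$, $W>0$ and $y_k\le\eta W$ on $I=[t_1,t_2]\subseteq[0,t^*]$. Let $t\in I$ be interior to a step, with $|w_k(t)|\ge2W$. Suppose that the step starts in $I$, or that $|w_k(t)-w_k(t_1)|\ge W$. Then this step satisfies

$$\big|\Delta u_k-\operatorname{sgn}(w_k(t))\,\Delta w_k\big|\le\omega.$$

*Proof.* At every point of $I$ where $|w_k|\ge W$,

$$0\le u_k-|w_k|=\frac{4y_k^2}{u_k+|w_k|}\le2\eta^2W. \tag{14}$$

Let $t'$ be the later of $t_1$ and the start of the step.

Suppose that $|w_k(t')-w_k(t)|<W$. Then $t'$ is the start of the step, $|w_k(t')|>W$, and $w_k$ has the same sign at $t'$ and $t$. Lemma 4.1(i) and (14) give the bound $2\eta^2\bar D+2\eta G=\omega$.

Otherwise $[t',t]$ contains an interval on which $|w_k|\ge W$ and $w_k$ changes by exactly $W$. On it $u_k-|w_k|$ is affine, and by (14) its slope is at most $2\eta^2|\Delta w_k|\le\omega$ in absolute value. □

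For $0\le k<m$, we call a closed interval $I\subseteq[0,t^*]$ a *$k$-sweep* if the following hold on $I$:

- $w_k$ moves monotonically from one of the values $\pm(H_k+8W_k)$ to the other, with speed at least $D-k\omega$;
- $u_i\ge W_k$ for all $i<k$.

Since $D-k\omega\ge D/2$ and $8W_k\le H_k/4$, a $k$-sweep has length

$$|I|\le5H_k/D. \tag{15}$$

**Lemma 4.4.** Let $I$ be a $k$-sweep on which $y_k\le\eta W_k$. Then some iterate occurs in the interior of $I$. If $k\le m-2$, then $I$ contains two disjoint $(k+1)$-sweeps.

*Proof.* On $I$ we have $0\le u_k-|w_k|\le2y_k\le W_k$. So $u_k\le W_k$ at the zero of $w_k$, while $u_k>H_k$ at both endpoints. Thus $u_k$ is not affine on $I$, which proves the first claim.

Consider the two subintervals where $3W_k\le|w_k|\le H_k+4W_k$. On each, Lemma 4.3 with $W=W_k$ shows that $w_{k+1}$ is monotone with speed at least $D-(k+1)\omega$. On each, $u_k$ takes all values in $[4W_k,H_k+4W_k]$. By (12), the range $|w_{k+1}|\le H_{k+1}+8W_{k+1}$ corresponds to

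$$u_k\in[8W_k-8W_{k+1},\,H_k+8W_{k+1}]\subseteq[4W_k,\,H_k+4W_k].$$

Hence each subinterval contains a $(k+1)$-sweep. □

The next lemma is the only place where the lower bound on the step length is used.

**Lemma 4.5.** Let $I=[t_1,t_2]$ be a $k$-sweep on which $y_l\le\eta W_k$ for all $l\ge k$. Then

$$y_l(t_2)\le\exp\Big(-\frac{\chi\gamma}{2r^2}\Big)y_l(t_1)+2G|I|\qquad(l\ge k).$$

*Proof.* Write $W=W_k$, and let $t_0$ be the zero of $w_k$ in $I$. Let $J\subset J'$ be the subintervals of $[t_0,t_2]$ on which $|w_k|$ lies in $[2W,4W]$ and in $[W,4W]$, respectively.

On $J'$ we have $u_k\le5W$, so $w_{k+1}\le-H_{k+1}-3W$. Since $w_{l+1}\ge|w_l|-H_l+H_{l+1}$, induction gives

$$|w_l|\ge H_l+3W\quad\text{on }J'\qquad(l>k). \tag{16}$$

Also $|w_{l+1}|\le\max\{u_l,H_k\}$ for $l\ge k$. Therefore

$$u_l^2\le(5H_k/4)^2+4m\eta^2W^2\le4H_k^2\quad\text{on }I\qquad(l\ge k). \tag{17}$$

Call a step *active* if its interior meets $J$. An active step starts after $t_1$, because $u_k$ is affine along it, whereas $u_k(t_1)>W\ge u_k(t_0)$ and $u_k\ge2W$ on $J$. By (16), Lemma 4.3 applies at a point of $J$ to the indices $k,k+1,\dots$ in turn. So every active step has

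$$|\Delta w_l|\ge D-l\omega\ge D/2\qquad(l\ge k). \tag{18}$$

Let $a_i$ be the length of the part of the $i$th active step that lies in $I$. We claim that

$$\sum_ia_i\ge\frac{2W}{\bar D},\qquad a_i\ge\frac{\gamma W}{2\bar D}. \tag{19}$$

The first inequality holds because the active steps cover $J$. If an active step starts before $J'$ or ends after $t_2$, it changes $w_k$ by at least $W$ within $I$, so $a_i\ge W/\bar D$. Any other active step starts in $J'$ and lies wholly in $I$. At its start, every coordinate of $u$ is at least $W$, by (16) and the definitions of $J'$ and of a sweep. Lemma 4.1(ii) gives $\min\{1,\alpha_{\max}\}\ge W/(2\bar D)$, and (19) follows from Definition 2.1.

Fix $l\ge k$ and apply Lemma 4.1(iv) to these partial steps. By (17) and (18), the corresponding numbers $T_i$ satisfy $T_i\ge\min\{1,a_iD/(32rW)\}$. By (19), $\sum_iT_i^2\ge\chi\gamma/r^2$. On the rest of $I$, $y_l$ grows at rate at most $B/2\le2G$. Multiplying the factors $1-T_i^2/2$ proves the lemma. □

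We call a $j$-sweep *good* if, throughout it,

$$y_l\le\eta W_{\min\{l,\,j+r\}}\qquad(0\le l<m).$$

**Lemma 4.6.** If $j+2<m$, then every good $j$-sweep contains two disjoint good $(j+2)$-sweeps.

*Proof.* Let $I$ be a good $j$-sweep and put $k=j+r$. On $I$ we have $y_l\le\eta W_l$ for all chain indices $l\le k$, so Lemma 4.4 can be applied repeatedly. It gives two disjoint $(j+1)$-sweeps $I'$ and $I''$, with $I'$ earlier, and two disjoint $(j+2)$-sweeps inside $I''$. We show that the latter are good.

The required bounds for $l\le k$ are inherited from $I$. Suppose that $k<l<m$. Then $I'$ contains $2^{r-1}$ disjoint $k$-sweeps, each satisfying the hypothesis of Lemma 4.5. Outside them, $y_l$ grows at rate at most $2G$. By (10), on $I''$ we have

$$y_l\le\exp(-3)\,\eta W_k+2G|I|.$$

Now $\eta W_k=2\lambda\rho^j$. By (15) and $Bt^*\le1$,

$$2G|I|\le\frac{20\lambda BH_0\rho^j}D\le\frac{\lambda\rho^j}8=\frac{\eta W_k}{16}.$$

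Since $\rho\ge3/8$, we conclude that $y_l\le\eta W_k/8\le\eta W_{k+2}\le\eta W_{\min\{l,k+2\}}$ on $I''$. □

### 4.4. Lower bound on the number of iterations

**Theorem 4.7.** For every $\theta\in(0,1)$ there is $c_2>0$ with the following property. Let $n\ge1$, $B\ge1$, $\gamma\in(0,1)$ and $\kappa\in\{0,1\}$. There are a vector $q$ and a center $(x^0,s^0)$ of the LCP with matrix $M_\kappa$ such that, for every $\sigma$ and every $\psi\in\mathcal K(B,\sigma)$, every $\gamma$-run from $(x^0,s^0)$ needs at least

$$\frac14\exp\Big(\frac{c_2\,\gamma^2n}{B^2\log^6(2/\gamma)}\Big) \tag{20}$$

steps to reach $x^Ts\le\frac12(x^0)^Ts^0$. For Murty's matrix $M_0$, the vector $q$ is rational, of bit size polynomial in $n$.

*Proof.* Put $X=c_0\gamma^2n/(B^2r^6)$. Since $r=\mathcal O(\log(2/\gamma))$, it suffices to prove the bound $2^{X/2-2}$. If $m=0$, this is less than $1$, and $q=e-M_\kappa e$ with $x^0=s^0=e$ will do.

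Otherwise take the problem (12). By (11) and (13), at all times $t\le t^*$,

$$x^Ts\ge N(0.9\lambda)^2>\tfrac12n\lambda^2=\tfrac12(x^0)^Ts^0.$$

A run that halves the gap must therefore pass time $t^*$.

By Lemma 4.2, $w_0$ decreases at speed at least $D$ from a value in $[2H_0,3H_0]$. Since $Dt^*\ge160H_0$ and $W_0\le\sqrt N/2$, there is a $0$-sweep. It is good because $y_l\le2\lambda=\eta W_r$ for all $l$.

With $i=\lfloor(m-1)/2\rfloor$, Lemma 4.6 yields $2^i$ disjoint good $2i$-sweeps. Each has an iterate in its interior, by Lemma 4.4. So the number of steps is at least $2^i\ge2^{m/2-1}\ge2^{X/2-2}$.

For $\kappa=0$ we have $q=\hat b$. Its entries are $\mathcal O(\sqrt n)$ and their denominators divide $(2r)^m$, where $r,m\le n$. □

**Remark 4.8.**

- The matrix $M_1$ is skew-symmetric. The theorem therefore also covers the self-dual LO problem $\min\{q^Tx:M_1x+q\ge0,\ x\ge0\}$.
- When $m\ge1$, a full step from the starting point is not strictly feasible. Otherwise it would form a $\gamma$-run that passes $t^*$ with no iterate in $(0,t^*)$.

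Algorithm 1 generates a $\gamma$-run, so Theorems 3.4 and 4.7 give the threshold. Below, *polynomial* means bounded on every monotone LCP by a polynomial in $n$ and $\log(n\mu^0/\epsilon)$.

**Corollary 4.9.** Fix $\theta$. Take a KF from the hyperbolic or exponential family with $\sigma\ge1$ and $B\le\sqrt n/\log^2n$. For large $n$, this includes (1).

(i) With $\gamma=c_1B/\sqrt n$, Algorithm 1 needs $\mathcal O\big((\sigma n/B)\log(9n\mu^0/\epsilon)\big)$ iterations.

(ii) With $B\log^4n/\sqrt n\le\gamma<1$, Algorithm 1 is not polynomial.

*Proof.* For large $n$ we have $\sigma\le\log(2B)\le\log n$, so the value in (i) satisfies (4). In (ii), the exponent in (20) is $\Omega(\log^2n)$, and we may take $\epsilon=n\mu^0/2$. □

### 4.5. The starting point of the infeasible method

Theorem 3.9 of [6] assumes that $x^0=\xi_pe$ and $s^0=\xi_de$ dominate a solution. This assumption does not remove the lower bound.

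**Proposition 4.10.** For the KF (1), the bound (20) also holds, with another constant $c_2=c_2(\theta)>0$, on a monotone LCP whose starting center is $x^0=s^0=e$ and which has a solution with $\|x^*\|_\infty,\|s^*\|_\infty\le1$.

*Proof.* We keep the chain and change the driver. Take $D=(\lambda-1)\sqrt N/60$, decrease $\delta$ as specified below, and derive the other parameters as in Section 4.2. Lower $m$ by one if necessary to make $N$ even. We still have $2^{m/2-1}\ge2^{X/2-2}$. If $m\le0$, take $M=0$ and $q=e$.

Split the driver into two halves, with $w_k=u_{k-1}$ inside each. Put $E=\lambda\sqrt{2N}$, and fix the first $w$-coordinates of the halves at $3E/4$ and $4E/3$. Let $u'$ and $u''$ be their last $u$-coordinates, and set

$$w_0=\tfrac14(3u''-2u')+b_0,$$

with $b_0$ chosen as before. The constraints have the form $w=Qu+b$, where $Q$ is strictly lower triangular. Its rows have disjoint supports and norms at most $1$, so $\|Qz\|\le\|z\|$ for all $z$. This is an LCP with matrix $M=(I-Q)^{-1}(I+Q)$. It is monotone because $\Delta s=M\Delta x$ implies $4\Delta x^T\Delta s=\|\Delta u\|^2-\|Q\Delta u\|^2\ge0$.

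Initially $u'=5E/4$ and $u''=5E/3$. Suppose that (13) holds at the start of a step. We have $h_k=f(y_k)$, where $f(z)=\sqrt\mu\,\varphi(z/\sqrt\mu)-z$ satisfies $|f'|\le2$ and $-\lambda\le f(\lambda)\le1-\lambda$. Summing Lemma 4.1(i) over each half gives

$$\Delta w_0=\frac{N\lambda f(\lambda)}E\Big(\frac9{20}-\frac25\Big)+\mathcal O(\delta\sqrt N)=\frac{f(\lambda)\sqrt N}{20\sqrt2}+\mathcal O(\delta\sqrt N).$$

For small $\delta=\delta(\theta)$, this is at most $-D$. Lemma 4.1(i) also gives $|\Delta w_k|\le\|h\|\le\bar D$ for all $k$, and the driver has $u_k\ge3E/4\ge\sqrt N/2$. The last paragraph of the proof of Lemma 4.2 now shows that (13) persists. Thus Lemma 4.2 holds for this problem. The subsequent count of iterates uses only that lemma and the equations (12) with $k\ge1$, so (20) follows.

Solving the triangular system with $u=|w|$ gives a solution $(x^*,s^*)$. There $u'=3E/4$ and $u''=4E/3$, so $3u''-2u'=5E/2$, as at the starting point. Hence $w_0^*=w_0(0)\ge2H_0$. Induction along the chain gives $H_k\le w_k^*\le w_k(0)$, and on the driver $0<w_k^*\le w_k(0)$. Therefore $x^*=0$ and $s^*=w^*<s^0$.

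Finally, replace $(x,s,\mu)$ by $(x/x^0,s/s^0,\mu/\lambda^2)$. The matrix becomes $\lambda^{-2}\operatorname{diag}(x^0)M\operatorname{diag}(x^0)$, which is monotone. This scaling leaves $v$ and $\alpha_{\max}$ unchanged and maps $\gamma$-runs onto $\gamma$-runs. □

## 5. CONCLUSIONS AND REMARKS

From a feasible central start, the finite hyperbolic KF supports constant barrier updates without logarithmic centering, with the same $\mathcal O(n)$ iterations per digit as in [6]. The price is a step fraction of order $n^{-1/2}$. A fraction $n^{-1/2+\beta}$ with $0<\beta<1/2$ already requires $\exp(n^{2\beta-o(1)})$ iterations in the worst case, even on Murty's matrix. The good results for constant $\theta$ reported in [6] therefore cannot be extended to a polynomial bound for long steps along this direction.

Three questions remain open. Our two bounds on the threshold differ by a factor $\log^4n$. Above the threshold we have no upper bound matching (20). Finally, Theorem 3.4 is proved only for a feasible start, and it would be useful to extend it to nonzero residuals.
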